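# Tracking Capacity of a Sparse Representations Algorithm: Real and Complex Data Differ

Claude

*Autonomous unpublished manuscript*

**Abstract**—The reweighted least-squares iteration for the $\ell_1$-penalized criterion becomes a tracker when it receives a new observation at each step. On fixed data it converges for real and complex signals alike. We show that as a tracker it behaves very differently in the two cases. We consider $P$ Gaussian sources on a fixed support, with relative innovation $\tau$ per step, at high signal-to-noise ratio. An explicit Lyapunov exponent decides whether the support is held. For real, temporally white amplitudes and weak noise, it yields Tropp's exact recovery condition. For random dictionaries with $n$ rows and between $n\log^3n$ and polynomially many columns, the support is stably held up to a sharp threshold. For weak noise this threshold is $\sqrt{\pi n/2}/\tau$ real sources, but $e^\gamma n/(\tau^2\log n)$ complex ones. Any fixed relaxation of the iteration raises it to order $n$. Without relaxation, and for $C\sqrt n\le P\le n/\log^2n$ real sources, the average squared error stays above $cP^2/n$ from every initial point.

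**Index Terms**—Fixed-point algorithms, iteratively reweighted least squares, Lyapunov exponents, sparse representations, tracking.

## I. INTRODUCTION

A sparse representation of a vector $b$ in an $n\times m$ dictionary $A$ is commonly sought by solving

$$\min_z\ \tfrac12\|Az-b\|^2+h\|z\|_1,\qquad h>0. \tag{1}$$

Fuchs [1] showed that the iteration

$$z^+=|Z|A^*(A|Z|A^*+hI)^{-1}b,\qquad |Z|=\operatorname{diag}(|z|), \tag{2}$$

a relative of FOCUSS [2], converges to the optimum of (1) if no component ever vanishes. This holds for real and for complex data. He added a relaxed version as a safeguard against accidental zeros. He also proposed to use (2) as a tracker, changing $b$ at each step, and illustrated this by a simulation with complex atoms.

We ask how many sources this tracker can follow, and whether the answer is still the same for real and complex data. We take a fixed support, Gaussian fading amplitudes, a small $h$ and a noise level proportional to $h$.

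The answer is not the same. Consider a random dictionary of polynomial size, weak noise and $P\approx n^{0.9}$ sources. With complex data, (2) almost surely finds the support from any initial point without zero components. With real data, its average squared error stays above $cn^{0.8}$, although the error of the minimizer of (1) vanishes with $h$ [3].

The reason is that (2) divides each new amplitude by the modulus of the previous one. A real amplitude comes close to zero much more often than a complex one. The resulting ratios are Cauchy variables, which combine according to the $\ell_1$ norm. The worst-case recovery condition of Tropp [4] thus turns out to govern a typical run.

Convergence rates for smoothed versions of (2) are known for fixed data [5], [6]. Recursive sparse recovery is surveyed in [7]. The closest tracking guarantee we know is that of Balavoine *et al.* [8], who bound the error of streaming soft thresholding under a restricted isometry condition. Other algorithms that carry weights from one snapshot to the next are given in [9], [10]. Kaushik *et al.* [11] analyze finitely many reweighting steps with a fresh matrix at each step and a fixed signal. To our knowledge, no stability criterion or capacity is available for the tracker (2).

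Our strategy comes from stochastic population models, in the form given by Benaïm and Schreiber [12]: growth rates of rare species, logarithmic Lyapunov functions and accessibility. Their theorems assume a compact state space and bounded logarithmic growth factors. Both assumptions fail here, and the unboundedness is what separates the two cases.

Section II sets up the model. Section III gives the stability criterion for a general dictionary, and Section IV deduces the thresholds for random dictionaries. Section V treats arbitrary initial points.

## II. PROBLEM FORMULATION

### A. Signal Model

All data are real, or all are complex. We write $\|\cdot\|$ for the Euclidean or spectral norm. A standard Gaussian vector has independent entries with $E|g|^2=1$, circular in the complex case. Without an index, $g$ is a standard Gaussian scalar independent of everything else.

The columns $a_i$ of $A$ have unit norm. The first $P$ are called *true* and the others *false*, and a bar denotes restriction to the true indices. We observe

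$$b^k=\bar As^k+\eta h\,e^k,\qquad s^k=\rho s^{k-1}+\tau g^k. \tag{3}$$

Here $0\le\rho<1$, $\tau=\sqrt{1-\rho^2}$ and $\eta>0$. The vectors $e^k,g^k$, $k\in\mathbb Z$, are independent and standard Gaussian, and $\{s^k\}$ is stationary.

We assume that $G=\bar A^*\bar A$ is invertible, and denote by $\Pi$ the projector onto the orthogonal complement of the range of $\bar A$. For $i>P$ we put

$$w_i=\bar A^+a_i,\qquad \nu_i=\|\Pi a_i\|,$$

and we assume $\nu_i>0$.

### B. Iterative Algorithm

Let $0<r\le1$. An *initial point* is a deterministic vector $d^0$ of positive weights. With $D_k=\operatorname{diag}(d^k)$ and $M_k=AD_kA^*+hI$, the tracker is

$$y^k=M_k^{-1}b^k,\quad u^k=A^*y^k,\quad z^{k+1}=D_ku^k,\quad d_i^{k+1}=d_i^k\,(1-r+r|u_i^k|). \tag{4}$$

For $r=1$ this is (2). For $r<1$ it is the relaxed version of [1].

Let $q_k=\sum_{i>P}d_i^k$. The tracker *locks* if $q_k\to0$. Lock is *stable* if its probability tends to one as $q_0\to0$, uniformly for $\bar d^0$ in compact subsets of $(0,\infty)^P$.

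### C. Elementary Bounds

Let $\mathcal F_k$ be generated by $(s^l,e^l)_{l<k}$, and let $E_k$ be the corresponding conditional expectation. A Gaussian scalar $X$ with any mean and standard deviation $\sigma$ satisfies

$$\Pr(|X|\le t\sigma)\le t,\qquad E|X|^{-1/2}\le2\sigma^{-1/2}. \tag{5}$$

Given $\mathcal F_k$, the variable $u_i^k$ is Gaussian with standard deviation at least $\eta h\|M_k^{-1}a_i\|$. Hence no weight ever vanishes, almost surely.

For $j\le P$, the standard deviation of $u_j^k$ is also at least $\tau a_j^*M_k^{-1}a_j$. By the Cauchy–Schwarz inequality this is at least $\tau/(f^*M_kf)$ for any $f$ with $a_j^*f=1$. Therefore

$$E_k\,(d_j^{k+1})^{-1/2}\le 2(r\tau)^{-1/2}\,\big(f^*M_kf/d_j^k\big)^{1/2}. \tag{6}$$

Finally, given $\mathcal F_k$, the law of $(s^l,e^l)_{l\ge k}$ has density at most

$$\tau^{-2P}\exp\|s^{k-1}\|^2 \tag{7}$$

with respect to its stationary law. This follows by maximizing the ratio of the two Gaussian densities of $s^k$. It allows us to restart the analysis at any time.

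## III. STABILITY ANALYSIS

A tracker that estimated the amplitudes exactly would involve the stationary sequences

$$\hat d_j^k=r\sum_{l\ge1}(1-r)^{l-1}|s_j^{k-l}|,\qquad \xi_j^k=\frac{s_j^k}{\hat d_j^k},\qquad \hat u_i^k=w_i^*\xi^k+\eta\,a_i^*\Pi e^k,$$

for $j\le P<i$. We define

$$\lambda_i=E\log(1-r+r|\hat u_i^0|),\qquad \lambda=\max_{i>P}\lambda_i. \tag{8}$$

These exponents are finite by (5), and they do not depend on $h$.

*Proposition 1:* Let $\chi\ge2$ be an upper bound for $n$, $\|G^{-1}\|$, $\eta$, $1/\eta$, $1/\tau$, $1/r$ and all $1/\nu_i$. There is an absolute constant $K_0$ such that, for $0<\varepsilon<1$ and $h\le(\varepsilon/\chi)^{K_0}$:

1. if $\lambda<-\varepsilon$, lock is stable;
2. if $\lambda>\varepsilon$, the probability of lock is zero from every initial point. $\square$

The proof compares $u_i^k$ with $\hat u_i^k$ while the false weights are small. Their difference is $h$ times a power of some denominators that can be small. We first control these denominators on average, then make the comparison, and finally sum over time.

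Suppose that $q_0\le h^2$, and let $T$ be the first $k$ with $q_k>h^2$. Fix $i>P$ and put

$$R_k=\chi+\|s^k\|+\|e^k\|+\frac1{|u_i^k|}+\frac1{|\hat u_i^k|}+\sum_{j\le P}\Big(\frac1{d_j^k}+\frac1{\hat d_j^k}\Big).$$

In this section $C$ denotes absolute constants. The letter $\Xi$ denotes random variables that are bounded in probability, uniformly for $\bar d^0$ in a compact set and $q_0\le h^2$.

### A. Small Denominators

Let $k<T$. In (6), take for $f$ the $j$th column of $\bar AG^{-1}$. Then $f^*M_kf\le d_j^k+2h\chi$, so for $K_0$ large

$$E_k\,(d_j^{k+1})^{-1/2}\le2\chi+\tfrac14(d_j^k)^{-1/2}. \tag{9}$$

Next take $f=\Pi a_i/\nu_i$. We have $\|(M_k-hI)f\|\le q_k$ and $hM_k^{-1}f=f-M_k^{-1}(M_k-hI)f$. Hence $h\|M_k^{-1}a_i\|\ge\nu_i-h\ge\nu_i/2$, and (5) gives

$$E_k|u_i^k|^{-1/2}\le3\chi. \tag{10}$$

Put $X_k=(d_j^k)^{-1/4}$. By (9), $E_kX_{k+1}\le\sqrt{2\chi}+X_k/2$ for $k<T$. By induction, $E[X_{k+1}^2\mathbf 1_{k<T}]\le3\chi+X_0^2$. The Hájek–Rényi inequality, applied to the martingale

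$$S_N=\sum_{k<\min(N,T)}(X_{k+1}-E_kX_{k+1}),$$

then gives $\Pr(\exists N:S_N>B+N)\le(3\chi+X_0^2)/B$. Thus, for $N\le T$,

$$\sum_{k<N}X_k\le2X_0+2N\sqrt{2\chi}+2S_N\le C\chi N+\Xi.$$

The same argument with (10) bounds $\sum_{k<N}|u_i^k|^{-1/4}$. The other terms of $R_k$ are stationary and ergodic, and their fourth roots have mean at most $C\chi$. Since $R_k$ has at most $5\chi$ terms,

$$\sum_{k<N}R_k^{1/4}\le C\chi^2N+\Xi\qquad\text{for all }N\le T. \tag{11}$$

### B. Comparison With the Stationary Sequence

Let $k<T$, and omit the index $k$. Put $\tilde s=s+\eta h\bar A^+e$ and $v=(\bar D+hG^{-1})^{-1}\tilde s$. Direct multiplication shows that

$$y_0:=(\bar A\bar D\bar A^*+hI)^{-1}b=\bar AG^{-1}v+\eta\Pi e.$$

Using $R\ge2$, we obtain successively

$$\|\tilde s-s\|\le hR^3,\qquad\|v\|\le R^5,\qquad\|v-\bar D^{-1}s\|\le hR^8,\qquad\|y_0\|\le R^7.$$

The resolvent identity gives $\|y-y_0\|\le(q/h)\|y_0\|\le hR^7$. Consequently $\|y\|\le R^8$ and

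$$\|y-\bar AG^{-1}\bar D^{-1}s-\eta\Pi e\|\le hR^{10}. \tag{12}$$

Applying $\bar A^+$ to the identity $Az^{k+1}=b-hy$ gives

$$\|\bar z^{k+1}-s^k\|\le hR^3+hR^9+qR^9\le hR^{11}. \tag{13}$$

Let $\delta_k=\|\bar d^k-\hat d^k\|$. By (13), $\delta_{k+1}\le(1-r)\delta_k+hR_k^{11}$. Since $\|\bar D^{-1}s-\xi\|\le R^3\delta$, (12) gives $|u_i-\hat u_i|\le R^{10}(h+\delta)$. With $\theta=1/88$ and $\log(1+x)\le x^\theta/\theta$, it follows that

$$\big|\log|u_i|-\log|\hat u_i|\big|\le\log\big(1+R^{11}(h+\delta)\big)\le Ch^\theta\big(R^{1/4}+(\delta/h)^{2\theta}\big). \tag{14}$$

### C. Growth of the False Weights

The recursion for $\delta_k$ implies

$$(\delta_{k+1}/h)^{2\theta}\le(1-2\theta r)(\delta_k/h)^{2\theta}+R_k^{1/4}.$$

By (11), the sum of (14) over $k<N\le T$ is therefore at most $C\chi^3h^\theta N+\Xi$. We choose $K_0$ so that $C\chi^3h^\theta\le\varepsilon/2$.

The map $x\mapsto\log(1-r+re^x)$ is 1-Lipschitz. The ergodic theorem, applied to $\log(1-r+r|\hat u_i^k|)$, now yields

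$$\big|\log(d_i^N/d_i^0)-N\lambda_i\big|\le\varepsilon N+\Xi\qquad\text{for all }N\le T. \tag{15}$$

One variable $\Xi$ serves for all $i>P$.

If $\lambda<-\varepsilon$, then $q_N\le q_0e^{\Xi+(\lambda+\varepsilon)N}$ for $N\le T$. On the event $q_0e^\Xi\le h^2$ this forces $T=\infty$, and $q_N$ tends to zero exponentially. This proves 1).

If $\lambda>\varepsilon$, then (15) forces $T<\infty$ almost surely. By (7), the same holds after a restart at any time. Hence $q_k>h^2$ infinitely often, which proves 2). $\square$

*Remark 1:* By (11) and (13), a locked tracker estimates the amplitudes with an error of order $h$, except at a small fraction of the instants.

### D. The Real Case

*Proposition 2:* For real data and $r=1$,

$$\lambda_i=\tfrac12E\log\big[(\rho\,w_i^T\zeta+\eta\nu_ig)^2+\tau^2\|w_i\|_1^2\big], \tag{16}$$

where $\zeta$ is a vector of independent uniform signs. In particular $\lambda_i\ge\log(\tau\|w_i\|_1)$. If $\rho=0$, then $\lambda\to\log\max_i\|w_i\|_1$ as $\eta\to0$.

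*Proof:* For $r=1$,

$$\xi_j^k=\rho\,\zeta_j+\tau g_j^k/|s_j^{k-1}|,\qquad\zeta_j=s_j^{k-1}/|s_j^{k-1}|. \tag{17}$$

The ratios $g_j^k/|s_j^{k-1}|$ are independent standard Cauchy variables, independent of $\zeta$. So $w_i^T\xi^k$ has the law of $\rho w_i^T\zeta+\tau\|w_i\|_1Z$, with $Z$ standard Cauchy. The Poisson formula gives $E\log|x+tZ|=\frac12\log(x^2+t^2)$, and (16) follows. The last claim follows by monotone convergence. $\square$

*Comments:* The condition $\max_i\|w_i\|_1<1$ is the exact recovery condition of [4]. For a single observation it is pessimistic, since (1) only needs $|w_i^T\operatorname{sign}(s)|<1$ for the signs that actually occur [13]. For the tracker with $\rho=0$ it is both necessary and sufficient, apart from the case of equality, once $\eta$ and then $h$ are small enough. The Cauchy stability used here is the same fact that underlies $\ell_1$ sketching [14].

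## IV. CAPACITY OF RANDOM DICTIONARIES

From now on, the columns of $A$ are independent and uniform on the unit sphere. We fix $\rho$, $\eta$, $r$ and $K\ge2K_0$, and let $n\to\infty$ with

$$n\log^3n\le m\le n^K,\qquad n^{-K}\le h\le n^{-2K_0}. \tag{18}$$

All statements hold for a set of dictionaries whose probability tends to one. Constants $c,C$ may depend on $\rho,\eta,r,K$. We denote Euler's constant by $\gamma$.

*Proposition 3:* Assume (18), and define $\Lambda$ as follows, where $0\le p<\infty$.

(a) For real data, $r=1$ and $P/\sqrt n\to p$,
$$\Lambda=\tfrac12E\log\big(2\tau^2p^2/\pi+\eta^2g^2\big).$$

(b) For complex data, $r=1$ and $P\log n/n\to p$,
$$\Lambda=\tfrac12\big(\log(\tau^2p+\eta^2)-\gamma\big).$$

(c) For real or complex data, $r<1$ and $P/n\to p<1$, the variance $\kappa=E|\xi_1^0|^2$ is finite, and
$$\Lambda=E\log\Big(1-r+r|g|\sqrt{\kappa p/(1-p)+\eta^2(1-p)}\Big).$$

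If $\Lambda<0$, lock is stable. If $\Lambda>0$, the probability of lock is zero from every initial point. $\square$

*Comments:* In (a) the critical $p$ tends to $\sqrt{\pi/2}/\tau$ as $\eta\to0$. In (b) it equals $(e^\gamma-\eta^2)/\tau^2$ when $\eta^2<e^\gamma$. In (c), Jensen's inequality gives $\Lambda<0$ whenever $\kappa p/(1-p)+\eta^2<1$. Thus the relaxation changes the order of the capacity, even though the accidental zeros it was designed for never occur. None of the thresholds depends on $m$.

By Proposition 1 with $\chi=n$ and $\varepsilon=1/n$, it suffices to show that $\lambda_i\to\Lambda$ uniformly in $i$.

### A. The Coefficients $w_i$

For $i>P$, write $a_i=\tilde a_i/\|\tilde a_i\|$ with $\tilde a_i$ standard Gaussian. Given $\bar A$, the vector $\bar A^+\tilde a_i$ is Gaussian with covariance $G^{-1}$.

Let $p'=\lim P/n$. The classical results on sample covariance matrices [15] give $\|G^{-1}\|=O(1)$ and $n^{-1}\operatorname{tr}G^{-1}\to p'/(1-p')$. They also give $\|G-I\|\to0$ if $p'=0$. Gaussian concentration and a union bound then yield, uniformly in $i$,

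$$\nu_i^2\to1-p',\qquad\|w_i\|_\infty^2=O\Big(\frac{\log n}n\Big),\qquad\sqrt n\,\|w_i\|=(1+o(1))\sqrt{\operatorname{tr}G^{-1}}+O(\sqrt{\log n}).$$

In case (a) they also yield

$$\sqrt n\,\|w_i\|_1=(1+o(1))P\sqrt{2/\pi}+O(\sqrt{P\log n}).$$

We have $\lambda_i=EF(w_i^*\xi^0,\nu_i)$, where $F(x,\nu)=E\log(1-r+r|x+\eta\nu g|)$. For $\nu$ bounded away from zero, $F$ is continuous and is $O(\log(2+|x|))$. It is therefore enough to find the limit law of $w^*\xi$, with $w=w_i$, and to bound its moment of order $1/2$.

### B. The Three Limits

In case (a), $\|w\|\to0$ and $\|w\|_1\to p\sqrt{2/\pi}$. The claim follows from the representation of $w^T\xi$ in the proof of Proposition 2.

In case (b), (17) holds with uniform phases $\zeta_j$. Hence $w^*\xi$ has the law of

$$\rho w^*\zeta+\tau\sqrt\Sigma\,g,\qquad\Sigma=\sum_j|w_{ij}|^2/W_j,$$

where the $W_j$ are independent standard exponential variables. The first term tends to zero in mean square. As $x\to0$, we have $-\log Ee^{-x/W_1}\sim x\log(1/x)$. Moreover, by Jensen's inequality for the upper bound,

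$$\|w\|^2\log\frac1{\|w\|_\infty^2}\le\sum_j|w_{ij}|^2\log\frac1{|w_{ij}|^2}\le\|w\|^2\log\frac P{\|w\|^2}.$$

Since $\|w\|^2\log n\to p$, the middle sum tends to $p$. Thus $Ee^{-t\Sigma}\to e^{-tp}$ for each $t>0$, and $\Sigma\to p$ in probability.

The same estimates give, for $t\le1$,

$$\Pr(\Sigma>1/t)\le2(1-Ee^{-t\Sigma})\le Ct\log(e/t).$$

This bounds the required moment. We conclude with $E\log|g|=-\gamma/2$.

In case (c), $\hat d_j^0\ge r(1-r)^4\max_{1\le l\le5}|s_j^{-l}|$. By (5), this maximum is below $t$ with probability at most $(t/\tau)^5$. Hence $E(\hat d_j^0)^{-4}<\infty$, and $\kappa<\infty$ by the Cauchy–Schwarz inequality. The $\xi_j$ are independent, identically distributed and symmetric (circular in the complex case). By Lindeberg's theorem, $w^*\xi$ tends in law to $g\sqrt{\kappa p/(1-p)}$, and its variance is bounded. $\square$

## V. ARBITRARY INITIAL POINTS

Two questions remain. Below the threshold, lock might be stable but unreachable. Above it, the error might still be of order $h$. In this section $r=1$ and (18) holds.

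*Proposition 4:* In cases (a) and (b), suppose that $\Lambda<0$ and $P\log^2(m/n)=o(n)$. Then the tracker locks almost surely from every initial point. $\square$

The second assumption always holds in case (a). In case (b) it holds if $m\le n\log^Kn$, or if $P=o(n/\log^2n)$.

*Proposition 5:* There are $c,C>0$ such that, for real data with $C\sqrt n\le P\le n/\log^2n$ and every initial point,

$$\liminf_{N\to\infty}\frac1N\sum_{k<N}E\|\bar z^{k+1}-s^k\|^2\ge c\,\frac{P^2}n.\qquad\square$$

Both proofs rest on a speed limit. If $\|y^k\|$ is much larger than $\sqrt n$, the geometric mean of the false weights grows, and this cannot go on forever.

### A. Properties of the Dictionary

Since $P=o(n)$, we have $\|\bar A\|\le2$. Put $\Delta=1/\log n$. For all unit vectors $y$ and all $t>0$,

$$\frac{\#\{i>P:|a_i^*y|\le t\}}{m-P}\le t\sqrt n+\Delta. \tag{19}$$

Indeed, the expectation of the left side is at most $t\sqrt n$. The sets $\{a:|a^*y|^2\le t^2\}$ are defined by one polynomial inequality of bounded degree with $O(n)$ real parameters. They thus have Vapnik–Chervonenkis dimension $O(n)$ [16]. The expected maximal deviation of the empirical frequencies is then $O(\sqrt{n/m})=o(\Delta)$ [17, Ch. 8].

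Next, let $l=\lfloor c_0n/\log(m/n)\rfloor$. A column lies within $1/2$ of the span of $l$ given other columns with probability at most $e^{-c_1n}$. Since $\binom ml\le e^{2c_0n}$, we can take $c_0=c_1/4$ and assume that this happens for no true column and no such span.

Suppose that $j\le P$ and $a_j=\sum_{i\ne j}x_ia_i$. Sample $l$ terms with probabilities $|x_i|/\|x\|_1$, as in Maurey's argument [17]. This approximates $a_j$ within $\|x\|_1/\sqrt l$ by a combination of $l$ columns, so $\|x\|_1\ge\sqrt l/2$. By duality there is a vector $f$ with

$$a_j^*f=1,\qquad|a_i^*f|\le\mu:=2/\sqrt l\quad(i\ne j).$$

Taking $t=1/(2\sqrt n)$ in (19) shows that $\|f\|\le2\mu\sqrt n$. With $L_k=\max(1,\|d^k\|_1)$, we obtain

$$f^*M_kf\le d_j^k+2\mu^2L_k,\qquad\mu^2\le C\log(m/n)/n. \tag{20}$$

### B. A Speed Limit

Put $\Psi_k=(m-P)^{-1}\sum_{i>P}\log d_i^k$ and $\beta_k=\sqrt P+\|s^{k-1}\|$. Note that $E_k\|b^k\|^2\le C\beta_k^2$.

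*Lemma:* For every $k$,

$$E_k\Psi_{k+1}-\Psi_k\ge E_k\log\|y^k\|-\tfrac12\log n-\Delta\log(L_k\beta_k)-C. \tag{21}$$

*Proof:* Let $\Phi(t)$ be the conditional expectation of the fraction of false indices with $|u_i^k|\le t\|y^k\|$. Then

$$E_k\log\|y^k\|-(E_k\Psi_{k+1}-\Psi_k)=\int_0^1\Phi(t)\,\frac{dt}t.$$

The conditional standard deviation of $u_i^k$ is at least $\eta h/(2L_k)$, and $E_k\|y^k\|\le C\beta_k/h$. Markov's inequality and (5) therefore give $\Phi(t)\le2\sqrt{t/\omega}$, with $\omega=ch^2/(L_k\beta_k)$.

We use this bound on $(0,\omega)$, the bound (19) on $(\omega,n^{-1/2})$, and $\Phi\le1$ on the rest. The integral is at most $5+\Delta\log(1/\omega)+\frac12\log n$. Finally, $\Delta\log(1/h)\le K$. $\square$

We also need to bound the total weight. By the Cauchy–Schwarz inequality,

$$\|d^{k+1}\|_1^2\le\|d^k\|_1\,y^{k*}M_ky^k\le L_k\|y^k\|\|b^k\|.$$

Since $\|b^k\|/(2L_k)\le\|y^k\|\le\|b^k\|/h$, it follows that

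$$L_{k+1}^2\le L_k\|y^k\|\Big(\|b^k\|+\frac2{\|b^k\|}\Big)\le L_k\,\frac{\|b^k\|^2+2}h. \tag{22}$$

Applying (5) to $a_1^*b^k$ gives $E_k\log(\|b^k\|+2/\|b^k\|)\le\log\beta_k+C$.

### C. Lock From Every Initial Point

Define $H_k=\big(P^{-1}\sum_{j\le P}(d_j^k)^{-1/2}\big)^{-2}$ and

$$V_k=(2+4\Delta)\log L_k-\log H_k-\Psi_k+\frac{\|s^{k-1}\|^2}{\tau^2P}.$$

Since $H_k\le L_k$ and $\Psi_k\le\log L_k$, we have $V_k\ge0$. The conditional mean increments of its terms are bounded above as follows.

| Term | Bound | Source |
|---|---|---|
| $2\log L$ | $E_k\log\Vert y^k\Vert-\log L_k+\log\beta_k+C$ | (22) |
| $4\Delta\log L$ | $-2\Delta\log L_k+4\Delta\log\beta_k+C$ | (22) |
| $-\log H$ | $\log(H_k+\mu^2L_k)+C$ | (6), (20), Jensen |
| $-\Psi$ | $-E_k\log\Vert y^k\Vert+\frac12\log n+\Delta\log(L_k\beta_k)+C$ | (21) |
| last term | $1-\Vert s^{k-1}\Vert^2/P$ | (3) |

The terms in $y^k$ cancel. Also $(1+5\Delta)\log\beta_k\le\frac12\log P+\|s^{k-1}\|^2/(2P)+C$. Therefore

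$$E_kV_{k+1}-V_k\le\log\Big[\Big(\frac{H_k}{L_k}+\mu^2\Big)\sqrt{nP}\Big]-\Delta\log L_k-\frac{\|s^{k-1}\|^2}{2P}+C.$$

By assumption, $\mu^2\sqrt{nP}\to0$. So the right side is at most $-1$ when $H_k\le\mu^2$. It is also at most $-1$ when $L_k$ or $\|s^{k-1}\|$ exceeds some $B=B(n)$.

By optional stopping, the state $(d^k,s^{k-1})$ almost surely visits the set

$$\mathcal K=\{H\ge\mu^2,\ L\le B,\ \|s\|\le B\}$$

infinitely often. This set is compact if zero false weights are allowed, and its true weights are at least $\mu^2/P^2$.

Starting in $\mathcal K$, consider the following $m-P$ steps, one for each false index $i$. Take the vector $y$ of least norm with $a_i^*y=0$ and $a_j^*y=1/d_j$ for all $j\le P$; it exists because $\nu_i>0$. Supply the data $s=0$, $e=My/(\eta h)$. After these steps, the true weights equal one and the false weights equal zero.

These data are bounded over $\mathcal K$, and the iteration is continuous. Given $q'>0$, all data within a fixed distance of them therefore lead to

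$$\bar d\in[1/2,2]^P,\qquad q\le q',\qquad\|s\|\le1.$$

Such data have a conditional probability bounded below over $\mathcal K$. For $q'$ small, Proposition 3 and (7) show that lock then follows with probability at least $1/2$.

Thus $\Pr(\text{lock}\mid\mathcal F_k)$ exceeds a fixed positive number infinitely often. By Lévy's zero–one law, lock occurs almost surely. This proves Proposition 4. $\square$

### D. The Error Above the Threshold

By (22) and Minkowski's inequality, the $L^2$ norm of $\log L_k$ is at most $2^{-k}\log L_0+C\log n$. Summing (21) and using $\Psi_N\le\log L_N$, we obtain

$$\limsup_{N\to\infty}\frac1N\sum_{k<N}E\log\|y^k\|^2\le\log n+C. \tag{23}$$

We now show that accurate tracking of real amplitudes would violate (23). Fix $k\ge2$ and $0<x\le1$, and put

$$\mathcal E_k=1+E\|\bar z^k-s^{k-1}\|^2+E\|\bar z^{k+1}-s^k\|^2.$$

*Many estimates are small.* Condition on $\mathcal F_{k-1}$, and let $\sigma^2=E_{k-1}\|\bar z^k-s^{k-1}\|^2$. The vector $\bar z^k$ is Gaussian, and its covariance has norm at most $(\tau+\sigma)^2$. Let

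$$J=\{j\le P:\ |s_j^{k-2}|\le2,\ E_{k-1}|z_j^k-s_j^{k-1}|^2\le\tau^2/4\}.$$

The Chebyshev and Markov inequalities give $\Pr(|J|<P/2)\le C\mathcal E_k/P$.

For $j\in J$, the conditional mean of $z_j^k$ is at most $5/2$ in modulus, and its standard deviation lies in $[\tau/2,3\tau/2]$. So $|z_j^k|\le x$ with conditional probability at least $cx$. The conditional correlation matrix $\Gamma$ of $(z_j^k)_{j\in J}$ satisfies $\|\Gamma\|\le C(1+\sigma^2)$.

For jointly Gaussian $X_j$ with correlation matrix $\Gamma$, one has

$$\operatorname{Var}\sum_jf_j(X_j)\le\|\Gamma\|\sum_j\operatorname{Var}f_j(X_j).$$

To see this, expand the $f_j$ in Hermite polynomials and note that, by the Schur product theorem, every entrywise power of $\Gamma$ has norm at most $\|\Gamma\|$.

We apply this to the indicators of $|z_j^k|\le x$, $j\in J$. By Chebyshev's inequality, the set $I=\{j\le P:|z_j^k|\le x\}$ has at least $c_2Px$ elements, except with probability $C\mathcal E_k/(Px)$.

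*These estimates must then grow.* Given $\mathcal F_k$, the sum $\sum_{j\in I}|s_j^k|^2$ stochastically dominates $\tau^2$ times a chi-square variable with $|I|$ degrees of freedom. It exceeds $\tau^2|I|/2$ except with probability $8/|I|$. By Markov's inequality, $\|\bar z^{k+1}-s^k\|^2\le\tau^2c_2Px/8$ except with probability $C\mathcal E_k/(Px)$.

Outside all these exceptional events, $\sum_{j\in I}|z_j^{k+1}|^2\ge\tau^2c_2Px/8$. Since $|u_j^k|=|z_j^{k+1}|/|z_j^k|$, we get

$$4\|y^k\|^2\ge\|\bar u^k\|^2\ge cP/x.$$

As $x$ was arbitrary,

$$\Pr(\|y^k\|^2<t)\le C\mathcal E_k\,t/P^2\qquad\text{for all }t\ge P. \tag{24}$$

*Conclusion.* By (24), $E\log\max(\|y^k\|^2,P)\ge\log(P^2/\mathcal E_k)-C$. For large $k$, the variable

$$\log^+(P/\|y^k\|^2)\le\log^+(4PL_k^2/\|b^k\|^2)$$

has $L^2$ norm at most $C\log n$. The Cauchy–Schwarz inequality and (24) with $t=P$ then give

$$E\log\|y^k\|^2\ge\log(P^2/\mathcal E_k)-C\sqrt{\mathcal E_k/P}\,\log n-C.$$

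The right side is convex and decreasing in $\mathcal E_k$. Let $\mathcal E$ be the lower limit in Proposition 5, which we may assume finite. Jensen's inequality and (23) yield

$$\log\frac{P^2}{1+2\mathcal E}-C\sqrt{\frac{1+2\mathcal E}P}\,\log n\le\log n+C.$$

If $1+2\mathcal E\le P^2/n$, the second term is bounded, because $P\le n/\log^2n$. In every case, therefore, $1+2\mathcal E\ge cP^2/n$. For $P\ge C\sqrt n$, with $C$ large, this proves Proposition 5. $\square$

## VI. CONCLUDING REMARKS

For Gaussian fading sources on a fixed support, weak noise and the random dictionaries of (18), the iteration (2) stably holds a number of sources of order $\sqrt n$ with real data and $n/\log n$ with complex data. Its relaxed version holds a number of order $n$ in both cases. This is a reason to use $r<1$ when tracking, even when no component is in danger of vanishing.

The results have three limitations. They concern high signal-to-noise ratios, and we have not tried to make $K_0$ small. The proof of Proposition 4 uses rare data sequences, so it gives no useful bound on the time needed to lock. Finally, for complex data with $m$ a power of $n$, we have proved stability up to the threshold, but almost sure lock from every initial point only for $P=o(n/\log^2n)$.
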